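# Wildlife corridors on random lattices: exact algorithms at small and large budgets, and semi-random hardness in between

Claude

*Autonomous unpublished manuscript*

**Keywords:** Wildlife corridors; Typical-case complexity; Easy-hard-easy pattern; Greedy lattice animals; Percolation

## Abstract

Experiments by Conrad, Gomes, van Hoeve, Sabharwal and Suter suggest that optimal corridor design is easy, then hard, then easy again as the budget grows. We analyze their model: a square lattice with independent costs and utilities uniform on $\{1,\dots,10\}$, and a fixed number of reserves that include two opposite corners. With probability tending to one, an exactly optimal corridor can be found in polynomial time in two ranges of budgets. The first lasts while the best affordable utility-to-cost ratio stays a fixed amount below its limiting maximum. The second begins just above a budget determined by percolation, and includes every budget above 83% of total land cost. Both algorithms tolerate an adversary who rewrites a vanishingly small square of the map, subject to two restrictions on utility-to-cost ratios. Against that adversary, the budgets in between admit no polynomial-time algorithm unless NP = RP. Hardness without the adversary is not claimed.

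## 1. Introduction and overview

A conservation agency that wants to reconnect isolated reserves must buy a connected set of parcels with limited funds. Conrad et al. [10] model this task as the *connected subgraph problem* and show that it is NP-hard. They also ask about its difficulty on typical landscapes. On random lattices, they find that the running time of an exact solver first rises and then falls with the budget. Such experiments cannot show whether the easy instances remain easy on large maps, or what determines the budgets at which the difficulty changes.

Research on the problem has mostly concerned formulations and approximation. Dilkina and Gomes [12] develop stronger integer programs. Moss and Rabani [21] and Bateni et al. [3] study logarithmic approximations that, in the presence of a reserve, may exceed the budget. Le [20] gives approximation schemes for related tree problems on planar graphs with edge costs. For random data, Beier and Vöcking [4] solve knapsack problems exactly in expected polynomial time, and Gamarnik et al. [14] find near-optimal decisions in networks with local interactions. Neither of these two settings has a connectivity constraint. We know of no earlier polynomial-time exact algorithm for the random corridor model at a positive percentage of budget slack.

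A separate literature studies connected sets of maximum random weight, called greedy lattice animals. Dembo et al. [11] show that, for bounded weights, the best such set in a box changes from logarithmic to linear size at a critical point. Hammond [16] bounds its weight at that point. Aldous and Krikun [2] propose the study of optimal cost-to-reward ratios of lattice paths.

The main contribution of this article is to show that the complexity of corridor design is governed by two prices. The first, $\rho$, is the best utility per dollar that large connected tracts can deliver. The second, $\pi<\rho$, is the highest utility per dollar at which individually worthwhile parcels percolate. At small budgets an extra dollar returns more than $\rho$, and we give an exact polynomial-time algorithm. At large budgets it returns at most $\pi$, and we give another. In between, a small alteration of the map can hide an NP-hard problem that both algorithms would have been able to disregard. Testing algorithms against altered random inputs follows Blum and Spencer [7].

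The small-budget result rests on a property of critical greedy lattice animals in the plane. When money is valued at $\rho$, distant parcels can be connected at a vanishing net loss per unit of distance.

Section 2 describes the model and states the theorems. Section 3 presents the algorithms, Section 4 gives the hardness reduction, and Section 5 concludes. Proofs of the lemmas and of Theorem 4 are in Appendices A and B.

## 2. Problem description: corridors on random lattices

### 2.1. The model and its two prices

**Definition 1** (*Random landscape* [10, Appendix C]). The parcels are the $n=m^2$ vertices of the $m\times m$ square lattice. Their *types* $(c,u)$, consisting of a cost and a utility, are independent and uniform on $\{1,\dots,10\}^2$. There are $k\ge2$ terminals, where $k$ is fixed. Two are opposite corners, and the others are placed uniformly at random.

A *tract* is a nonempty finite connected set of parcels. Its *extent* is the larger of the numbers of rows and columns that it occupies. A *corridor* is a tract containing all terminals. Let $B_0$ be the least cost of a corridor, so that $m\le B_0\le20km$. Let $f(B)$ be the largest utility of a corridor of cost at most $B$. To *solve* budget $B$ is to find such an optimal corridor, or to report that none is affordable. We write w.h.p. for "with probability tending to one as $m\to\infty$."

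The *ratio* of a set $A$ is $u(A)/c(A)$, and its *surplus* at price $\lambda$ is
$$w_\lambda(A)=u(A)-\lambda c(A).$$
For $0\le\lambda\le10$, every parcel has $|w_\lambda|\le100$. On the infinite lattice, put
$$g(\lambda)=\limsup_{\ell\to\infty}\frac1\ell\,\mathbf E\max\{w_\lambda(A): A\text{ a tract},\ 0\in A,\ |A|=\ell\}.$$
The difference quotients of $g$ lie in $[-10,-1]$. Hence $g$ has a unique zero, which we call $\rho$. The following estimate is of the kind proved in [11].

**Lemma 1** (*Large tracts*). *We have $1\le\rho<10$. For every $\delta>0$ there is $C$ such that w.h.p. every tract with at least $C\log m$ parcels has ratio at most $\rho+\delta$.*

Let $p_c$ be the site percolation threshold of the square lattice, and let $\pi$ be the largest number with $\mathbf P(u/c\ge\pi)>p_c$. It is known that $0.556\le p_c\le0.68$ [5,22]. Since $\mathbf P(u/c\ge1)=0.55$ and $\mathbf P(u/c\ge2/3)=0.70$, we have $2/3\le\pi\le9/10$.

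A parcel is *open* if its ratio is at least $\pi$, *neutral* if its ratio equals $\pi$, and *prime* if its type is $(1,10)$. Write $\pi=u_0/c_0$ in lowest terms.

**Definition 2** (*Threshold budgets*). $B_1(\varepsilon)$ is the least cost of a corridor with ratio at least $\rho-\varepsilon$. $B_2$ is the least cost of a corridor that maximizes $w_\pi$.

Thus $B_1(\varepsilon)$ is a minimum efficient scale. It is the budget at which the overhead of linking the reserves has been spread thinly enough to bring the ratio within $\varepsilon$ of its limiting maximum.

**Definition 3** (*Patched landscape*). A *$(\delta,C)$-patch* rewrites the types within one square of side at most $m^{1/4}$, subject to two conditions:

1. every tract $A$ of the new landscape satisfies $u(A)\le(\rho+\delta)c(A)+C\log m$;
2. open parcels remain open.

A patch therefore cannot raise the first price by more than $\delta$, or lower the second. The quantities $f$, $B_0$, $B_1$ and $B_2$ refer to the landscape before patching.

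### 2.2. Typical-case complexity analysis

**Theorem 1** (*Small budgets*). *For every $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. For every $C$, a polynomial-time algorithm w.h.p. solves all budgets $B\le(1-\varepsilon)B_1(\varepsilon)$, on the random landscape and on all its $(\delta,C)$-patched versions.*

**Theorem 2** (*Large budgets*). *For every $\varepsilon\in(0,1)$, a polynomial-time algorithm w.h.p. solves all budgets $B\ge B_2+\varepsilon n$, on the random landscape and on all its patched versions.*

**Theorem 3** (*Intermediate budgets*). *For all $\varepsilon,\delta\in(0,1)$ there are $\gamma>0$ and $C$ with the following property. Let $B=B(m)$ satisfy $B_1(\gamma)\le B\le B_2-\varepsilon n$ w.h.p. Suppose that a polynomial-time algorithm w.h.p. solves all budgets in $[(1-\varepsilon)B,(1+\varepsilon)B]$ on all $(\delta,C)$-patched versions of the random landscape. Then NP = RP.*

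The same two criteria therefore bound the easy and the hard ranges, up to tolerances that can be made arbitrarily small. The next result shows that all three ranges are substantial.

**Theorem 4** (*Location of the thresholds*).

(a) *There are $\varepsilon,\sigma>0$ such that w.h.p. $(1-\varepsilon)B_1(\varepsilon)\ge(1+\sigma)B_0$.*

(b) *For every fixed $\gamma\in(0,1)$, w.h.p. $B_1(\gamma)=O(m)$.*

(c) *W.h.p. $0.05n\le B_2\le4.54n$.*

The total cost of all land is $(5.5+o(1))n$ w.h.p., so we obtain the following.

**Corollary 1** (*Easy-hard-easy pattern*). *There is $\sigma>0$ such that the random landscape can w.h.p. be solved in polynomial time at every budget up to $(1+\sigma)B_0$, and at every budget above 83% of total cost. For patched landscapes, the hardness in Theorem 3 applies whenever $B/m\to\infty$ and $B\le0.04n$.*

## 3. Solving the problem at small and large budgets

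We will often cut a tract into *pieces*, which are themselves tracts. A tract with at least $\ell$ parcels can be partitioned into pieces with sizes in $[\ell,4\ell]$. A tract of extent at least $R$ can be partitioned into pieces with extents in $[R,3R]$.

To see this, root a spanning tree at a leaf. Repeatedly detach a minimal subtree of descendants that has the required size or extent. It has size at most $3\ell-2$, or extent at most $2R-1$. Merge the remainder with the last subtree detached. The pieces form a tree in which neighboring pieces are adjacent on the map.

### 3.1. Small budgets: a relaxation with bounded memory

Dynamic programming has difficulty remembering which parcels have already been bought. As in state-space relaxation for routing [9], we remember only part of this information. We then prove that forgetting the rest does no harm.

Fix integers $L$ and $h$. A *plan* is a tree whose nodes carry pieces with sizes in $[L,4L]$, such that:

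- each terminal is assigned to a node whose piece contains it, and these nodes are called *marked*;
- every leaf is marked;
- neighboring nodes carry adjacent pieces;
- distinct nodes within tree distance $h$ carry disjoint pieces.

The cost and utility of a plan are sums over its nodes. A plan may therefore count a parcel several times.

**Lemma 2** (*Exactness of the relaxation*). *For every $\theta>0$ there is $h=h(k,\theta)$ with the following property. Consider any landscape with $m\ge L$ and a feasible budget $B$ with optimal utility $U$. Suppose that, for some $\lambda\ge0$:*

(a) *every tract with size in $[L,4L]$ has ratio at most $\lambda$;*

(b) *$U\ge u(S)+(\lambda+\theta)(B-c(S))$ for every corridor $S$ with $c(S)\le B-L$.*

*Then a best plan of cost at most $B$ has disjoint pieces, and their union is an optimal corridor. A best plan can be found in time $(n2^L)^{O(kh)}$.*

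Condition (b) requires spare money to earn strictly more than any large tract can. This is possible because the money can be used to reroute an unproductive part of the corridor. The next two lemmas make this precise.

Suppose that $x$ and $y$ lie in one row and span $s$ columns. A *$W$-link* between them is a tract that contains both, uses only those $s$ columns, and stays within $W$ rows of them. Vertical links are defined in the same way.

**Lemma 3** (*Connections are almost free at price $\rho$*). *For every $\eta>0$ there are $W$ and $C$ such that the following holds w.h.p. Any two parcels in a common row, more than $W$ rows from the top and bottom, have a $W$-link with $w_\rho\ge-\eta s-C\log m$. The same holds for columns.*

**Lemma 4** (*Exchange*). *For every $\varepsilon\in(0,1)$ there is $D$ such that the following holds w.h.p., even after an arbitrary rewriting of a square of side at most $m^{1/4}$. For every corridor $S$ with $w_\rho(S)\le-\varepsilon|S|$ there is a corridor $S'$ with*
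$$w_\rho(S')\ge w_\rho(S)+\log m,\qquad c(S')\le c(S)+D\log m.$$

**Proof of Theorem 1.** A patch changes the cost and utility of any set by at most $9\sqrt m$. A corridor $S$ that is affordable at budget $B$ therefore cost less than $B_1(\varepsilon)$ before patching, and had ratio below $\rho-\varepsilon$. As $|S|\ge m$, it has $w_\rho(S)\le-\varepsilon|S|/2$ after patching.

Take $D$ from Lemma 4 for $\varepsilon/2$, and put $\delta=1/(8D)$. Starting from a corridor $S$ of cost $B-t$, apply that lemma as long as the cost is at most $B-D\log m$. The surplus increases at each step, so the process ends. It ends at a corridor $S'$ with cost in $(B-D\log m,B]$, after at least $(c(S')-c(S))/(D\log m)$ steps. Hence
$$u(S')-u(S)\ge(\rho+8\delta)(t-D\log m).$$

Let $L$ be a sufficiently large multiple of $\log m$. The right side is at least $(\rho+4\delta)t$ for $t\ge L$. By Definition 3, or by Lemma 1 if there is no patch, tracts with at least $L$ parcels have ratio at most $\rho+2\delta$. Lemma 2 now applies with $\lambda=\rho+2\delta$ and $\theta=2\delta$, and its running time is polynomial. If $B$ is infeasible there is no affordable plan, since the pieces of a plan always form a corridor. □

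### 3.2. Large budgets: fixing a frame in advance

The extended-mincost heuristic of [10] fixes some parcels and optimizes the rest. At large budgets this can be done without any loss, provided that the right parcels are fixed. The resulting decomposition resembles Karp's partitioning method [18], but it is exact.

**Lemma 5** (*Open paths*). *There is $C$ such that, with $L=\lceil C\log m\rceil$, the following hold w.h.p.*

(a) *Every band of $L$ consecutive rows contains an open path from the left side to the right side, and likewise for columns.*

(b) *No path of $L$ parcels is entirely neutral.*

(c) *Tile the map with boxes of side $\lfloor m^{1/4}\rfloor$. For each open type, at least $m$ boxes have a central parcel of that type surrounded by a ring of eight prime parcels, with an open path inside the box from this ring to the box boundary.*

A *frame* is a tract of open parcels that meets every corridor. Its *cells* are the components of its complement. Frames have two useful properties.

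First, adding a frame to a corridor gives a corridor, and does not lower $w_\lambda$ for any $\lambda\le\pi$. Second, a corridor containing a frame is specified by independent choices in the cells. The choice in a cell must include the terminals there, and each of its components must be adjacent to the frame.

For $L\le s\le m$, take the bands of Lemma 5(a) that start at every $s$-th row and column. Let $F(s)$ be the union of one open crossing from each. Every left–right crossing meets every top–bottom crossing, and every corridor contains crossings of both kinds. So $F(s)$ is a frame. It has at most $4Ln/s$ parcels. Its cells have extent less than $2s$, since a tract of extent $2s$ traverses one of the bands.

It follows that **a patch changes the least cost of a maximizer of $w_\pi$ by only $o(n)$.** Indeed, $F(\lceil\sqrt m\rceil)$ is a frame both before and after patching. It has $O(m^{3/2}\log m)$ parcels, and the cells meeting the patch have $O(m)$ parcels in all. Adding this frame and reoptimizing those cells turns a maximizer for either landscape into one for the other.

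**Lemma 6** (*A frame that loses nothing*). *For every $\varepsilon\in(0,1)$, the following holds w.h.p. in the random landscape and all its patched versions. One can find in polynomial time a frame with cells of extent $O(\log m)$ that, for every $B\ge B_2+\varepsilon n$, is contained in some optimal corridor.*

**Proof of Theorem 2.** Fix this frame. For each cell and each possible cost, compute the best valid choice by scanning the cell column by column, one parcel at a time. The state records the cost so far, the selected parcels on the scan line, their partition into components, and which components already touch the frame. The partition is noncrossing, so there are $2^{O(\log m)}$ states. Combine the cells by the usual knapsack recursion over total costs, which are at most $10n$. □

## 4. Intermediate budgets: hiding a Steiner tree in a patch

Between the thresholds, land with a ratio slightly above $\rho$ is worth buying, while neutral land should be used as sparingly as possible. The planner must therefore connect the good land by a shortest network. The next lemma supplies the two bounds on marginal returns that this argument needs.

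**Lemma 7** (*Marginal returns*). *Fix $\varepsilon,\gamma\in(0,1)$. The following hold w.h.p.*

(a) *In every patched landscape, for every corridor $S$ with $c(S)\le B_2-\varepsilon n$, some corridor of cost at most $(1+o(1))c(S)$ has larger $w_\pi$.*

(b) *In the unpatched landscape, every corridor $S$ and budget $B$ with $B_1(\gamma)\le B\le c(S)$ satisfy*
$$u(S)\le f(B)+(\rho+\gamma)(c(S)-B)+3\gamma B.$$

**Proof of Theorem 3.** We may assume that $\rho+\delta<10$. Put $\gamma=\varepsilon\delta/100$ and $\mu=\rho+\delta/4$.

*Step 1: amplifying a Steiner instance.* For a set $X$ of integer points in $[0,N]^2$, let $\operatorname{st}(X)$ be the length of a shortest rectilinear tree containing $X$. Deciding whether $\operatorname{st}(X)\le y$ is NP-complete even when $N$ is given in unary [15]. Some shortest tree lies on the integer grid within the bounding box of $X$ [17].

Enlarge that box by $H=2N|X|+1>\operatorname{st}(X)$ on each side, and call the result a tile. The least length needed to connect every point of $X$ to the tile boundary is $H+\operatorname{st}(X)$. This is achieved by a shortest tree and one straight segment. For the lower bound, two separate trees need length at least $2H$. Projecting a single tree onto the bounding box removes length at least $H$ and leaves $X$ connected.

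Arrange $M\times M$ tiles side by side, where $M=100(N+2H)$. Let $X^*$ consist of all copies of $X$ and all the $E$ integer points on tile boundaries. Counting the vertices of a grid tree gives
$$\operatorname{st}(X^*)=E-1+M^2\bigl(H+\operatorname{st}(X)\bigr).\tag{1}$$
The array has side at most $\nu=M(N+2H)$, which we may assume is large. Set
$$a=\nu^5,\qquad \Lambda=\nu^8,\qquad m=\nu^{40},$$
and sample a random landscape of order $m$.

*Step 2: the patch.* Call $(c_0,u_0)$ the *background* type. Choose a periodic sequence of prime and background parcels whose ratio $\lambda$ over one period lies in $(\rho+\delta/2,\rho+\delta)$. A *lane* is a horizontal segment filled with this sequence. Every interval of a lane has $|w_\lambda|\le C_0$, for some integer constant $C_0$. The *sleeve* of a lane is the rectangle extending $r=10C_0$ parcels beyond it on every side.

A *reward* is an $a\times a$ square containing $\lfloor a/(2r+1)\rfloor$ lanes of length $a-2r$ with disjoint sleeves. Its lanes and one connecting column form a tract with $w_\mu=\Omega(a^2)$.

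Center a reward at each point of $\Lambda X^*$. The *core* is the bounding rectangle of $\Lambda X^*$ with a margin of $a$. Give all core parcels outside the lanes the background type.

Let $L=O(\log m)$ be the size threshold in Lemma 1 for $\delta/2$, and surround the core with a *buffer* of width $L$. Replace each open parcel of the buffer by the open type with least $w_\lambda$. Every buffer parcel now has negative $w_\lambda$, and none has gained surplus. Place this construction in a corner occupied by a terminal. It fits in a square of side $m^{1/4}$, and w.h.p. the core contains no terminal.

Open parcels have remained open. To check the other condition of Definition 3, consider first a tract $A$ within a sleeve. Select one parcel of $A$ in each of its columns, choosing the lane parcel when possible. Those selected in the columns of the lane have total $w_\lambda$ at most $C_0$. All remaining parcels of $A$ are background, with $w_\lambda\le-1/10$ each. So $w_\lambda(A)\le C_0$.

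If $A$ meets both the lane and the sleeve boundary, there are at least $r$ remaining parcels. This is because a tract with $i$ columns and $j$ rows has at least $i+j-1$ parcels. Thus $w_\lambda(A)\le0$ whenever $A$ meets the sleeve boundary.

Now let $A$ be a tract that is not within one sleeve. The preceding bound gives $w_\lambda(A\cap\text{core})\le0$. If $A$ meets the core, each of its components outside the core either lies in the buffer or has at least $L$ parcels. In both cases that component has $w_\lambda\le0$. If $A$ misses the core, Lemma 1 gives $w_\lambda(A)\le9L$. We have therefore constructed a $(\delta,C)$-patch, with $C$ depending only on $\delta$.

*Step 3: a revealing budget.* Work in the patched landscape. Let $S_0$ be a cheapest maximizer of $w_\pi$ among corridors of cost at most $B+10\sqrt m$. Lemma 7(a), applied with $\varepsilon/2$, gives $c(S_0)=(1+o(1))B$. Comparison with the unpatched optimum for $B$ then gives $u(S_0)\ge f(B)-o(B)$.

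Let $S^*$ maximize $w_\mu$ among corridors with cost in $[c(S_0),(1+\varepsilon)B]$, and let $B^*=c(S^*)$. Then
$$u(S^*)\ge f(B)+\mu(B^*-B)-o(B).$$
If $B^*>(1+\varepsilon/2)B$, Lemma 7(b) would give $(\delta/4-\gamma)\varepsilon/2\le3\gamma+o(1)$, which is false. So $(1-\varepsilon)B\le B^*\le(1+\varepsilon/2)B$.

Every corridor cheaper than $S^*$ has smaller $w_\pi$. For costs of at least $c(S_0)$, this follows from $w_\pi=w_\mu+(\mu-\pi)c$. For lower costs, it follows from the choice of $S_0$ and from $w_\pi(S_0)\le w_\pi(S^*)$. Consequently, any optimal corridor $S$ for budget $B^*$ has the same cost and utility as $S^*$.

Such an $S$ meets every reward. Otherwise, add the tract of a missed reward and a path to it from the corner terminal. This costs at most $10\sqrt m\le\varepsilon B/2$. It raises $w_\mu$ by $\Omega(a^2)-O(\Lambda\nu)>0$, contrary to the choice of $S^*$.

*Step 4: reading off the answer.* For a corridor $S$ that meets every reward, let $b(S)$ count its parcels in the core but outside the rewards. Take these parcels, the outermost ring of the core, the ring just outside each reward, and a spoke from each such ring to the center of its reward. Together they form a connected set containing $\Lambda X^*$. Hence
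$$\Lambda\operatorname{st}(X^*)\le b(S)+8\Lambda\nu+O(a\nu^2).\tag{2}$$

Conversely, suppose that $S$ is optimal for $B^*$. Replace its $b(S)$ parcels by those rings, the part of a scaled shortest tree lying outside the rewards, and a segment of length at most $a$ to the outermost ring. The result is a corridor, because every retained component of $S$ is adjacent to a ring. Only neutral parcels were exchanged, so $w_\pi$ is unchanged. The new corridor therefore cannot be cheaper, and
$$b(S)\le\Lambda\operatorname{st}(X^*)+8\Lambda\nu+O(a\nu^2).\tag{3}$$

Both error terms are less than $\Lambda M^2/10$. Run the assumed algorithm on every integer budget up to $10n$. Accept if some output is a corridor $S$ that meets every reward and satisfies
$$b(S)\le\Lambda\bigl(E-1+M^2(H+y+\tfrac12)\bigr).$$
By (1) and (2), we never accept when $\operatorname{st}(X)>y$. By (1) and (3), we accept w.h.p. when $\operatorname{st}(X)\le y$. Thus NP = RP. □

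## 5. Conclusion

On the random lattices of Conrad et al., exact corridor design takes polynomial time both below the minimum efficient scale and above a budget set by percolation. For algorithms that must also tolerate a small patch, these are the limits of tractability unless NP = RP. The economic quantity that separates the three ranges is the marginal return on the budget.

The results have three limitations. First, they are asymptotic, and the degrees of the polynomials are large and depend on $\varepsilon$. They do not predict solver times on small maps. Second, hardness in the middle range uses a patch, so the complexity of unaltered landscapes there is not settled. Third, the slack $\sigma$ obtained in Theorem 4 is very small, and we do not determine whether $B_1(\varepsilon)/B_0$ grows without bound as $\varepsilon\to0$. If it does, Theorem 1 covers every fixed percentage of slack.

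## Appendix A. Properties of random landscapes

We use three standard inequalities for a function $Z$ of independent variables [8, Chapters 3 and 6].

- **(I)** If there are $N$ variables and each can change $Z$ by at most $b$, then $\mathbf Ee^{\theta(Z-\mathbf EZ)}\le e^{\theta^2Nb^2/8}$.
- **(II)** Let $Z_i$ be the minimum of $Z$ over the $i$-th variable. If $\sum_i(Z-Z_i)^2\le v$ always, then $\mathbf P(Z>\mathbf EZ+x)\le e^{-x^2/(2v)}$ for $x>0$.
- **(III)** If $Z_i'$ is obtained by resampling the $i$-th variable, then $\operatorname{Var}Z\le\sum_i\mathbf E[(Z_i'-Z)_+^2]$.

At most $16^\ell$ tracts of size $\ell$ contain a given parcel, since each is described by a walk around a spanning tree.

**Proof of Lemma 1.** A straight segment has $\mathbf Ew_1=0$, so $\rho\ge1$.

The probability that some tract of size $\ell$ at the origin is at least 90% prime is at most $(32\cdot100^{-0.9})^\ell$, which tends to zero. Prime parcels have $w_{10}=0$, and all others have $w_{10}\le-1$. So $g(10)<0$ and $\rho<10$.

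Let $Z$ be the largest $w_{\rho+\delta}$ of a tract of size $\ell$ at the origin. For large $\ell$ we have $\mathbf EZ\le-\delta\ell/2$. Changing one parcel can lower $Z$ only if it belongs to a chosen maximizer. So (II) applies with $v=O(\ell)$, giving $\mathbf P(Z>0)\le e^{-\Omega(\ell)}$. Sum over all starting parcels and all $\ell\ge C\log m$. □

**Proof of Lemma 3.** Work on $\mathbf Z^2$ and write $w=w_\rho$. Let $P(d,W)$ be the largest surplus of a $W$-link between $(1,0)$ and $(d,0)$, and put
$$\tau=\sup_{d,W}\ \mathbf EP(d,W)/d.$$

Given $\tau'<\tau$, fix $d$ and $W$ with $\mathbf EP(d,W)>\tau'd$. Place optimal links of length $d$ end to end, and finish with a straight segment. Their surpluses are independent and bounded. By (I), there are $C',\theta'>0$ such that
$$\mathbf P\bigl(P(s,W)<\tau's-x\bigr)\le C'e^{-\theta'x}\qquad(s\ge1,\ x\ge0).\tag{4}$$
If $\tau\ge0$, the lemma follows by a union bound. We assume that $\tau<0$ and derive $g(\rho)<0$, a contradiction.

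*Step 1: crossings rarely beat the rate $\tau$.* Let $Z$ be the largest surplus of a tract in $[1,R]\times[-2R,2R]$ that contains $(1,0)$ and meets column $R$. Fix a rule for choosing such a tract and one of its parcels in column $R$.

Chain $2N$ copies in consecutive slabs, each starting in the row where its predecessor ended. In every second slab, use the up–down mirror image of the rule. The vertical displacements are independent, and their sum has mean zero and expected absolute value $O(R\sqrt N)$. Returning to row $0$ in one further column gives
$$\tau(2NR+1)\ge2N\,\mathbf EZ-O(R\sqrt N).$$
Letting $N\to\infty$, we get $\mathbf EZ\le\tau R$. By (4), $\mathbf E(\tau R-Z)_+=o(R)$. Therefore $\mathbf E(Z-\tau R)_+=o(R)$ as well.

*Step 2: the same holds for all tracts in a box.* Define
$$Y_R=\max_{A\subseteq[1,R]^2}\bigl(w(A)-\tau\operatorname{extent}(A)\bigr)_+,$$
where $A$ ranges over tracts. Fix $\beta>0$ and use (4) with $\tau'=\tau-\beta$. Let $D\ge0$ be the largest shortfall of a best link below $\tau's$, over all pairs in a common row of the box. Then $\mathbf ED=O(\log R)$.

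Suppose that $A$ occupies $j$ columns. Extend it to columns $1$ and $R$ by links in the columns that it does not occupy. Then add a vertical segment in column $1$ to the nearest of $O(1/\beta)$ fixed rows, spaced at most $\beta R$ apart. Let $Z_y$ be the translate of $Z$ starting in such a row $y$. For large $R$,
$$w(A)-\tau j\le\max_y(Z_y-\tau R)_++101\beta R+2D+100.$$
The right side has expectation $101\beta R+o(R)$. The same argument applies with rows and columns exchanged. As $\beta$ is arbitrary, $\mathbf EY_R=o(R)$.

Each of the $R^2$ parcels can change $Y_R/R$ by at most $200/R$. By (I), every exponential moment of $Y_R/R$ is bounded uniformly in $R$. Uniform integrability gives
$$\mathbf Ee^{\theta Y_R/R}\to1\quad\text{for every fixed }\theta.\tag{5}$$
This step uses the two-dimensional balance between fluctuations in a box and its perimeter, familiar from Aizenman and Wehr [1].

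*Step 3: from boxes to large tracts.* Tile the plane with blocks of side $R$. For each block $z$, let $Y(z)$ be the copy of $Y_{7R}$ in the concentric box of side $7R$.

Cut a large tract $A$ containing the origin into pieces with extents in $[R,3R]$. Assign each piece to a block that it meets, using the block of the origin for the piece containing the origin. Let $I$ be the set of blocks used. Each piece lies in the box of its block, so $|A|\le49R^2|I|$. The set $I$ is connected if blocks at most seven apart in each coordinate count as neighbors. Hence there are at most $K^N$ possible sets $I$ of size $N$, for an absolute constant $K$.

If $Y(z)\le|\tau|R/2$, every piece assigned to $z$ has surplus at most $\tau R/2$. In all cases, these pieces together with every $R$-th row and column of the box form a tract. Their total surplus is therefore at most $Y(z)+9800R$. Combining the two bounds, with $K'=2+19600/|\tau|$, gives
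$$w(A)\le\sum_{z\in I}\bigl(\tau R/2+K'Y(z)\bigr).$$

The variables $Y(z)$ fall into 49 classes, within each of which they are independent. For a fixed $I$ of size $N$, the inequalities of Markov and Hölder give
$$\mathbf P\Bigl(K'\sum_{z\in I}Y(z)>|\tau|RN/4\Bigr)\le e^{-\theta|\tau|N/4}\bigl(\mathbf Ee^{49\theta K'Y_{7R}/R}\bigr)^{N/49}.$$
Choose $\theta$ with $e^{-\theta|\tau|/4}\le1/(4K)$. Then use (5) to choose $R$ so that the expectation is at most $2$.

Now sum over all $I$ of size at least $\ell/(49R^2)$. With probability tending to one as $\ell\to\infty$, every tract of size $\ell$ at the origin has surplus at most $\tau\ell/(196R)$. Thus $g(\rho)<0$. □

**Proof of Lemma 5.** (a) If a band has no open crossing, then non-open parcels cross its width by a path that may take diagonal steps. The percolation threshold for such paths is $1-p_c$, and below it their connection probabilities decay exponentially with distance [19]. The density of non-open parcels is below $1-p_c$, so a union bound applies.

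(b) At most ten types are neutral. The expected number of neutral paths of $L$ parcels is therefore $O(n(3/10)^L)$.

(c) Open parcels percolate. Hence, with probability bounded away from zero, open parcels outside the central $3\times3$ block connect that block to the box boundary. Independently, the block has the required types with probability $100^{-9}$. There are about $m^{3/2}$ independent boxes. □

## Appendix B. Proof details

**Proof of Lemma 2.** In a tree whose leaves are marked, call a node *key* if it is marked or has degree at least three. There are fewer than $2k$ key nodes. They divide any path into at most $2k$ *segments*. Put
$$M=\lceil160/\theta\rceil,\qquad h=2k(M+1)+4k^2M(M+2).$$

*An optimal corridor gives a plan.* Cut it into a tree of pieces. Suppose that a leaf piece $A$ contains no terminal. Deleting $A$ and applying (a) and (b) gives $U\ge U+\theta c(A)$, which is impossible. So some affordable plan has utility $U$.

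*An overlapping plan is worse.* Let $P$ be an affordable plan with overlapping pieces. Add an edge, called a *shortcut*, between every two nodes whose pieces overlap. In the resulting graph, choose a tree $H$ containing the marked nodes that minimizes $|H|+MJ$. Here $|H|$ counts its nodes and $J$ counts its shortcuts. All leaves of $H$ are marked. Let $d=|P|-|H|$.

The ends of any shortcut are more than $h$ steps apart in $P$. We can add that shortcut to $P$ and delete the interior of the longest segment between its ends. Comparing $H$ with this tree gives
$$d\ge MJ+\frac h{2k}-M-1=M\bigl(J+2k(M+2)\bigr).\tag{6}$$

Consider a shortcut $xy$ that has both ends in $H$ but is not an edge of $H$. Each segment of the path from $x$ to $y$ in $H$ has at most $M$ interior nodes. Otherwise, replacing that segment by $xy$ would improve $H$. The path thus has at most $h$ edges, so it must contain a shortcut.

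This path cannot be a single segment, since replacing it by $xy$ would remove a node without increasing $J$. Therefore $x$ and $y$ each lie within $M+1$ steps of a key node of $H$. There are at most $4k(M+2)$ such nodes.

It follows that at most $2J+4k(M+2)$ pieces of $H$ overlap another piece of $H$. Each has utility at most $40L$. Let $S$ be the union of the pieces of $H$, and let $t\ge dL\ge L$ be the total cost of the discarded pieces. Then $S$ is a corridor with $c(S)\le B-t$. By (a) and (6),
$$u(S)\ge u(P)-\lambda t-80Ld/M\ge u(P)-(\lambda+\theta/2)t.$$
Now (b) gives $U>u(P)$. So a best plan has disjoint pieces and utility $U$.

*Finding a best plan.* There are $n2^{O(L)}$ possible pieces. Enumerate the arrangement of the key nodes, and the pieces at the $O(kh)$ nodes within distance $h$ of them. Complete each path between consecutive key nodes by a dynamic program whose state consists of the last $h$ pieces and the cost so far.

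Two nodes within distance $h$ are either both enumerated or lie on the same such path. The paths can therefore be optimized separately for each cost, and combined by a knapsack recursion. □

**Proof of Lemma 4.** Write $w=w_\rho$. Put $\Delta=\lceil6400/\varepsilon\rceil$ and $\eta=\varepsilon/(4000\Delta)$, and take $W$ and $C$ from Lemma 3. Let $\ell=\lceil C_1\log m\rceil$, where $C_1$ is a large constant.

Cut $S$ into a tree of $N\ge m/(4\ell)$ pieces with sizes in $[\ell,4\ell]$. Call a piece *poor* if it satisfies all of the following:

- its surplus is at most $-\varepsilon\ell/2$;
- its degree in the tree is at most $\Delta$;
- it contains no terminal;
- it is farther than $30\ell$ from the rewritten square.

Every piece has surplus at least $-400\ell$, and $w(S)\le-\varepsilon\ell N$. So at least $\varepsilon N/800$ pieces satisfy the first condition. At most $2N/\Delta$ violate the second, and $O(\sqrt m)=o(N)$ violate the last two. Thus at least $\varepsilon N/1600$ pieces are poor.

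Tile the map with blocks of side $\ell$, and assign each piece to a block that it meets. Let $p(z)$ count the poor pieces assigned to $z$. Let $a(z)$ count all pieces assigned to the $21\times21$ blocks centered at $z$. Since $\sum_za(z)\le441N$, some block satisfies
$$p(z)\ge1,\qquad a(z)\le\Gamma p(z),\qquad\text{where }\Gamma=441\cdot1600/\varepsilon.$$

We will remove poor pieces assigned to this block. For each tree edge from a removed piece to a retained one, choose a *port*: a parcel of the retained piece adjacent to the removed piece. Connecting the ports restores a corridor. They all lie within $4\ell$ of $z$, in a rectangle with sides at most $9\ell$. Fix an integer $Q$ with
$$Q\varepsilon/2-4500\sqrt{Q\Delta}\ge1.$$

*Case 1: $p(z)\ge Q$.* Remove $Q$ poor pieces, leaving $j\le Q\Delta$ ports. As in Few [13], connect them using one column of the rectangle, $\lceil\sqrt j\rceil$ evenly spaced rows, and short vertical segments. This takes at most $45\ell\sqrt j$ parcels. The surplus rises by at least $\ell$, and the cost by at most $O(\ell)$.

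*Case 2: $p(z)<Q$.* Now $S$ has at most $4\Gamma Q\ell$ parcels within $5\ell$ of $z$. Remove one poor piece. Its ports can be connected by at most $2\Delta$ horizontal or vertical segments in the rectangle, joined at their endpoints. We replace these segments one at a time.

Translate the current segment sideways by at most $\eta\ell$, toward the middle of the map. There are $\Omega(\ell)$ translates whose strips of half-width $W$ are disjoint and are covered by Lemma 3. Only $O(\ell)$ nearby parcels have been retained or added so far. So one strip contains only $O(1)$ of them.

Add the link in that strip, and connect its ends to the ends of the original segment. The surplus falls by at most
$$9\eta\ell+C\log m+200\eta\ell+O(1).$$
The net gain, including the removal of the poor piece, is at least
$$\varepsilon\ell/2-418\Delta\eta\ell-2\Delta C\log m-O(1).$$
This exceeds $\log m$ when $C_1$ is large. Again, only $O(\ell)$ parcels have been added. □

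**Proof of Lemma 6.** Take $L$ from Lemma 5, and put $s=\lceil400L/\varepsilon\rceil$ and $q=\lceil\sqrt m\rceil$. For each open type, find $q$ boxes as in Lemma 5(c) that contain no terminal. This is possible because a patch affects only $O(1)$ boxes. Call their central parcels *spares*.

Let $F$ be the union of $F(s)$ with the rings and open paths of these boxes, with the spares removed. Each of the paths meets $F(s)$, since its extent exceeds $2s$. Each spare is surrounded by its ring. So $F$ is a frame, $|F|\le\varepsilon n/50$, and each spare is a cell by itself. Every cell has extent below $2s$ and cost at most $b=40s^2$. For large $m$ we have $q\ge2b^2$.

We may assume that $B$ is less than the total cost. For $\lambda\le\pi$, a *$\lambda$-maximizer* will mean a corridor that contains $F$ and maximizes $w_\lambda$ among all corridors. By Section 3.2, there is a $\pi$-maximizer $S^\circ$ with
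$$c(S^\circ)\le B_2+o(n)+10|F|\le B-\varepsilon n/2.$$

Let $\lambda$ be the least price in $[0,\pi]$ at which some $\lambda$-maximizer is affordable. The only $0$-maximizer is the whole map, so $\lambda>0$. Taking a limit from lower prices shows that another $\lambda$-maximizer costs more than $B$.

Both maximizers are optimal in every cell, and their costs differ in some cell. Hence $\lambda$ is a fraction with denominator at most $b$. Passing from one to the other a cell at a time gives a $\lambda$-maximizer with cost in $[B-b,B]$.

Let $S$ be optimal for budget $B$. It follows that $w_\lambda(S)$ is within $b$ of the maximum. A parcel with ratio above $\lambda$ has $w_\lambda\ge1/b$. So $S$ omits at most $b^2$ such parcels from $F$ and the spares together.

Add $F$ to $S$. For each added parcel with ratio above $\lambda$, delete a spare of the same type that belongs to $S$. Call the resulting corridor $S_1$. If $\lambda<\pi$, it has the same cost and utility as $S$, and we are done.

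Suppose that $\lambda=\pi$. Delete all spares of type $(c_0,u_0)$ from both $S_1$ and $S^\circ$. Neutral parcels have costs divisible by $c_0$. Thus
$$w_\pi(S_1)\ge w_\pi(S),\qquad c(S_1)\equiv c(S)\pmod{c_0},\qquad c(S_1)\ge c(S)-c_0q.\tag{7}$$

Optimality gives $c(S)>B-10$. So, as long as $c(S_1)>c(S)$, at least $c_0$ cells cost more in $S_1$ than in $S^\circ$. Among any $c_0$ integers, some nonempty subfamily has a sum divisible by $c_0$. Apply this to the cost differences of $c_0$ such cells, and switch that subfamily to the choices of $S^\circ$. Those choices maximize $w_\pi$ in their cells. The cost falls by a positive multiple of $c_0$ that is at most $c_0b$, so (7) is preserved.

Eventually $c(S)-c(S_1)=jc_0$ with $0\le j\le q$. Add $j$ spares of type $(c_0,u_0)$. The result contains $F$, costs the same as $S$, and has at least its utility. □

The last two proofs use the following consequence of Lemma 3.

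**Filling.** *Fix $K$ and $\gamma>0$. W.h.p., every corridor of cost at most $Km$ in the unpatched landscape can be enlarged by a nonempty set with cost $O(\sqrt m)$ and ratio at least $\rho-\gamma/2$.*

To prove this, take $\eta=\gamma/4$ in Lemma 3. Among $\Omega(m)$ disjoint horizontal strips of half-width $W$, one contains only $O(1)$ parcels of the corridor. The corridor meets the middle row of this strip. Add a link of length $\lceil\sqrt m\rceil$ starting there. The new parcels have cost at least $\sqrt m-O(1)$ and surplus $w_\rho\ge-\eta\sqrt m-O(\log m)$, as required.

**Proof of Lemma 7.** (a) If $|S|\ge m^{7/4}$, add the frame $F(\lceil\sqrt m\rceil)$. The result costs less than every maximizer of $w_\pi$, so its choice in some cell can be improved. The total increase in cost is $O(m^{3/2}\log m)=o(c(S))$.

Suppose instead that $|S|<m^{7/4}$. Take open crossings of $\Omega(m/L)$ disjoint bands that miss the patch. By Lemma 5(b), they contain $\Omega(m^2/L^2)$ parcels with ratio above $\pi$. One of these parcels is outside $S$, and its crossing meets $S$.

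Walk along the crossing toward that parcel, starting after the last intervening parcel of $S$. Within $L$ steps we reach a parcel with ratio above $\pi$. Adding this open path raises $w_\pi$ at a cost of at most $10L$.

(b) Put $K=100k/\gamma$. If $B\le Km$, repeated filling from a corridor that attains $B_1(\gamma)$ gives $f(B)\ge(\rho-2\gamma)B$. Lemma 1 gives $u(S)\le(\rho+\gamma)c(S)$, and the claim follows.

If $B>Km$, cut $S$ into a tree of pieces of size $O(\log m)$, large enough that each has ratio at most $\rho+\gamma$. Root the tree at a piece containing a terminal. Delete leaf pieces until the cost is at most $B-20km$, and then add a minimum-cost corridor. The result is an affordable corridor. The utility lost is at most
$$(\rho+\gamma)\bigl(c(S)-B+20km+O(\log m)\bigr)\le(\rho+\gamma)(c(S)-B)+3\gamma B.\qquad\square$$

**Proof of Theorem 4.** (a) We use a resampling argument in the style of van den Berg and Kesten [6]. Condition on the terminals. Tile the map with $3\times3$ blocks, starting from a corner terminal, and call a block prime if all nine of its parcels are. Let $N(S)$ count the prime blocks that $S$ meets. Put
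$$\Phi=\min_S\bigl(c(S)+N(S)/2\bigr),$$
where $S$ ranges over corridors. Choose a minimizer $S^*$ by a fixed rule.

This minimizer contains a path of $j=\lfloor m/2\rfloor$ parcels from the corner. The probability that some such path has cost $1$ on at least 90% of its parcels is at most $(6\cdot10^{-0.9})^j$, which tends to zero. So, in expectation, $\Omega(m)$ blocks contain a parcel of $S^*$ with cost at least $2$.

Making such a block prime lowers the objective of $S^*$ by at least $1/2$. It does not affect corridors that avoid the block. Every minimizer in the modified landscape therefore meets the block.

A block is prime with probability $100^{-9}$, independently of the rest of the map. Hence $\mathbf EN(S^*)=\Omega(m)$. Since $\Phi-B_0\ge N(S^*)/2$, we get $\mathbf E(\Phi-B_0)=\Omega(m)$.

Resampling a parcel can raise $\Phi$ only if the parcel lies in $S^*$ or in a block that $S^*$ meets. There are $O(m)$ such parcels, so (III) gives $\operatorname{Var}\Phi=O(m)$. Likewise $\operatorname{Var}B_0=O(m)$. Thus w.h.p. $\Phi-B_0\ge4\alpha m$, for a constant $\alpha>0$.

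Any corridor $S$ with $c(S)\le B_0+\alpha m$ now meets at least $6\alpha m$ prime blocks. At most $\alpha m+k$ of them lie wholly in $S$, because their nonterminal centers could all be deleted. We can therefore add at least $4\alpha m$ prime parcels adjacent to $S$, each of which has $w_\rho=10-\rho>0$.

The enlarged corridor has cost $O(m)$, so Lemma 1 bounds its surplus above by $o(m)$. Therefore $w_\rho(S)\le-\alpha(10-\rho)m$. It follows that $B_1(\varepsilon)>B_0+\alpha m$ for all sufficiently small $\varepsilon$. As $B_0\le20km$, this proves (a).

(b) Start from a minimum-cost corridor, and fill until the cost exceeds $400km/\gamma$. The ratio is then at least $(\rho-\gamma/2)(1-\gamma/20)\ge\rho-\gamma$.

(c) The whole map has $w_\pi\ge(0.55-o(1))n$, and every set has $w_\pi\le10c$. This gives the lower bound.

For the upper bound, summing over the 100 types gives
$$\mathbf E(2c/3-u)_+=0.68,\qquad \mathbf E(c/3-u)_+=0.13.$$
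Take every third row, the outer rows, one column, the terminals, and all parcels with ratio at least $2/3$. This is a corridor with
$$w_{2/3}\ge\bigl(\tfrac{11}6+\tfrac23\cdot0.68-o(1)\bigr)n.$$
On the other hand, every set has $w_{1/3}\le(\tfrac{11}3+0.13+o(1))n$. Since $c=3(w_{1/3}-w_{2/3})$, every maximizer of $w_{2/3}$ costs at most $(4.53+o(1))n$. The least cost of a maximizer does not increase with the price, and $\pi\ge2/3$. □
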